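# Shaping reaction-diffusion fronts with two fixed actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that two scalar signals suffice to control the shape of fronts in reaction-diffusion systems, for any number of species and in any dimension $d\ge2$. The system must have a spectrally stable standing front whose velocity responds at first order to some parameter. One signal modulates this parameter uniformly, the other through a fixed generic spatial profile. A sufficiently thin front can then be made to follow, slowly and with any given accuracy, every smooth deformation inside a ball in a periodic medium. The control is open-loop and arbitrarily weak. Up to a scaling of amplitude and time, the signals are taken from a sequence that does not depend on the kinetics, the diffusion coefficients or the front profile. One weak input does not suffice in general, but it does for the balanced Schlögl model with additive forcing. For a single species, periodic signals hold a prescribed shape for all time against small disturbances.

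## I. Introduction

A pattern in a bistable medium consists of two phases separated by thin fronts. To control the pattern is to control the shape of these fronts. Experiments on chemical waves do this by varying a parameter, such as the illumination, in space and time [1].

Löber, Martens and Engel [2], extending [3], obtained an open-loop control for a prescribed wave shape by inverting the perturbed eikonal equation. Their control does not require the reaction kinetics. It does require the wave velocity, the diffusion coefficients and the profiles of all species, and it acts on every species independently at every point. With fewer actuated species it needs kinetic information. Its stability was analyzed for a reduced one-dimensional equation [4]. Work on the optimal control of fronts also uses controls with arbitrary spatial dependence [5].

We ask how much of this actuation and knowledge is necessary. The closest rigorous results use the saturation method of Agrachev and Sarychev [6] to control scalar parabolic equations through finitely many fixed spatial profiles [7–9]. They approximately reach arbitrary states and need no small parameter. However, they rely on large inputs and on a polynomial leading nonlinearity, and the number of profiles grows with the dimension. The recent construction of Buffe, Duca and Parada [9] uses at least $d+2$ profiles on a closed $d$-dimensional manifold.

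In this article we prove that a thin, stable front whose direction of motion can be reversed is shaped at will by an arbitrarily weak parameter modulation
$$f(x,t)=a_0(t)+a_1(t)\,g(x).\tag{1}$$
The profile $g$ is fixed once and for all, and a generic choice works. The mechanism is that the front motions caused by the two actuators do not commute. Their commutators generate transport by an arbitrary velocity field, and they can be combined so that the unknown mobility of the front drops out.

Section II states the assumptions and the equation of motion. Section III determines the motions generated by two actuators, and Sec. IV proves the main result, Theorem 2. Section V treats a single input, and Sec. VI shows how to hold a pattern of one species for all time. Conclusions are drawn in Sec. VII. The appendices justify the equation of motion.

## II. Equation of motion for a weakly forced front

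We consider $n$ species on a flat torus $\mathbb T^d$, $d\ge2$,
$$\epsilon\,\partial_tu=\epsilon^2D\Delta u+R\big(u,f(x,t)\big).\tag{2}$$
Here $D$ is diagonal and positive, $R$ is smooth, and the control $f$ is a scalar, which may act on one species only. The parameter $\epsilon$ is the ratio of the front width to the size of the medium. We measure $f$ from a value at which the front is at rest, and assume the following throughout.

**(H1)** There is a solution of $DU''+R(U,0)=0$ with distinct limits $U(\pm\infty)=u_\pm$.

**(H2)** Let $L=D\partial_z^2+R_u(U,0)$ on $L^2(\mathbb R)$. For $q\ge0$ the operator $L-qD$ has no spectrum in $\operatorname{Re}\lambda\ge0$, except that $0$ is an isolated, algebraically simple eigenvalue when $q=0$. The adjoint eigenfunction $W$, normalized by $\langle W,U'\rangle=1$, satisfies $\alpha=\langle W,DU'\rangle>0$.

**(H3)** The mobility $\mu=-\langle W,R_f(U,0)\rangle$ is nonzero.

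Condition (H2) is the usual spectral stability of a planar wave, see [10]. For $n=1$ it holds for every monotone front between linearly stable states.

The eigenvalues of the matrices $R_u(u_\pm,0)-qD$, $q\ge0$, lie in the essential spectrum of $L$, so they have negative real parts. Hence $U'$ and $W$ decay exponentially. For small constant $h$, the implicit function theorem gives a smooth family of fronts,
$$DU_h''+c(h)U_h'+R(U_h,h)=0,\qquad c(0)=0,\quad c'(0)=\mu,$$
with limits $u_\pm(h)$. We write $L_h=D\partial_z^2+c(h)\partial_z+R_u(U_h,h)$, and $W_h$ for its normalized adjoint null function.

A *domain* is an open set with smooth boundary, not necessarily connected. Its signed distance $r_\Omega$ is negative inside, and its *pattern* is
$$u^\epsilon[\Omega]=U(r_\Omega/\epsilon).$$
A domain is *$\eta$-close* to another if it is the image of the other under a diffeomorphism within $\eta$ of the identity in $C^1$.

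As $\epsilon\to0$, a front moves with normal velocity $c(f)$. We describe this motion by rays. Let $H(x,p)$ be smooth for $p\ne0$ and positively homogeneous of degree one in $p$. Hamilton's equations $\dot x=\nabla_pH$, $\dot p=-\nabla_xH$ induce a vector field $Z_H$ for the position $x$ and the direction $\omega=p/|p|$.

Let $F_t(x)$ be the position of the ray of $H=c(f)|p|$ that starts at $x\in\partial\Omega_0$ with $\omega$ equal to the outer normal. We call the motion *regular* if $F_t$ is an embedding for all $t\in[0,T]$. It then carries $\Omega_0$ into domains $\hat\Omega_t$.

**Proposition 1.** *There is $h_0>0$ with the following property. Let $f$ be smooth, zero near $t=0$, and bounded by $h_0$, and let the motion of $\Omega_0$ be regular. For small $\epsilon$, the solution of Eq. (2) with initial value $u^\epsilon[\Omega_0]$ exists on $[0,T]$ and satisfies, uniformly,*
$$u(x,t)=U_{f(x,t)}\big(r_{\Omega^\epsilon_t}(x)/\epsilon\big)+O(\epsilon),$$
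*where $\Omega_t^\epsilon$ is $O(\epsilon)$-close to $\hat\Omega_t$.*

This is the expected eikonal limit, and it serves only as a tool. For completeness we prove it in the appendices by the established combination of a high-order expansion and a linear estimate [11,12].

## III. Motions generated by two actuators

With the Poisson bracket $\{H,K\}=\nabla_pH\cdot\nabla_xK-\nabla_xH\cdot\nabla_pK$ we have $[Z_H,Z_K]=Z_{\{H,K\}}$. Two kinds of Hamiltonians matter. The function $P(x)|p|$ moves fronts with normal velocity $P$. The function $X(x)\cdot p$ transports them by the vector field $X$. They are related by
$$\{P|p|,Q|p|\}=(P\nabla Q-Q\nabla P)\cdot p.\tag{3}$$
Thus a small cycle of the two inputs in Eq. (1) makes every front drift along $\nabla g$.

To first order, the two actuators supply the Hamiltonians $\mu|p|$ and $\mu g|p|$. Since $\mu$ is unknown, we treat it as a variable, as in the ensemble control of Li and Khaneja [13]. Let $\mathfrak L_\mu$ be the real Lie algebra of functions of $(\mu,x,p)$ generated by these two Hamiltonians. The coefficients of linear combinations may not depend on $\mu$.

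Fix an open ball $B$, centered at the origin, whose closure embeds in the torus. We call $g\in C^\infty(\mathbb T^d)$ *universal* if, for every compact interval $I\subset(0,\infty)$, the closure of $\mathfrak L_\mu$ in $C^\infty(I\times\bar B\times S^{d-1})$ contains $X(x)\cdot p$ for every smooth $X$.

Small generating sets are known for vector fields that can be chosen freely [14,15], and there are related results for mechanical Hamiltonians [16]. Here the form of both generators is imposed by the medium.

**Theorem 1.** *(a) Suppose that on $\bar B$ the profile $g$ is a polynomial of degree $2m\ge4$ whose homogeneous parts satisfy*
$$g_{2m}=\Lambda|x|^{2m},\qquad g_{2m-1}=0,\qquad g_2=\tfrac12x\cdot Ax,\qquad g_1=b\cdot x,$$
*with $\Lambda\neq0$ and $A$ symmetric. If $b,Ab,\dots,A^{d-1}b$ span $\mathbb R^d$, then $g$ is universal.*

*(b) The universal profiles form a dense $G_\delta$ subset of $C^\infty(\mathbb T^d)$.*

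*Proof.* (a) Let $\mathfrak L$ be the Lie algebra generated by $|p|$ and $g|p|$.

*Step 1: the dilation.* We have $\{|p|,\cdot\}=\omega\cdot\nabla_x$, and
$$|x+s\omega|^{2m}=s^{2m}+2m(x\cdot\omega)s^{2m-1}+\dots$$
Bracketing $2m-1$ times with $|p|$ annihilates all lower parts of $g$ and leaves
$$(\omega\cdot\nabla_x)^{2m-1}g\,|p|=(2m)!\,\Lambda\;x\cdot p.\tag{4}$$
So $x\cdot p\in\mathfrak L$. Now $\{x\cdot p,g_j|p|\}=(j-1)g_j|p|$, and these eigenvalues are distinct. Hence each $g_j|p|$ belongs to $\mathfrak L$ separately. The dilation has split one actuator into several.

*Step 2: quadratic profiles.* If $(v\cdot x)|p|\in\mathfrak L$, then $v\cdot p\in\mathfrak L$ by Eq. (3), and so
$$\{v\cdot p,g_2|p|\}=(Av\cdot x)|p|\in\mathfrak L.$$
Starting with $v=b$, we obtain all $x_i|p|$ and all $p_i$. The space of polynomials $P$ with $P|p|\in\mathfrak L$ is therefore closed under differentiation. It contains $|x|^{2m}$ and, by applying $\Delta^{m-2}$, also $|x|^4$. The second derivatives $4|x|^2\delta_{ij}+8x_ix_j$ span all quadratic forms. Thus $P|p|\in\mathfrak L$ whenever $\deg P\le2$.

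*Step 3: polynomial vector fields.* The elements just found generate a rotation-invariant subalgebra. By Eq. (3) it contains $p_i$, $x_ip_j\pm x_jp_i$ and $x_i^2p_i$. For $j\ne1$ and $l\ge1$,
$$\begin{aligned}
\{x_1^2p_1,\;x_1^lp_j\}&=l\,x_1^{l+1}p_j,\\
\{x_1^{l-1}p_j,\;x_j^2p_j\}&=2x_1^{l-1}x_jp_j,\\
\{x_jp_1,\;x_1^lp_j\}&=l\,x_1^{l-1}x_jp_j-x_1^lp_1.
\end{aligned}$$
So it contains $x_1^lp_i$ for all $l$ and $i$. By rotation it contains $(v\cdot x)^lp_i$ for all $v$. Powers of linear forms span the polynomials, so $X\cdot p\in\mathfrak L$ for every polynomial $X$.

*Step 4: removal of the mobility.* Let $\mathfrak N$ consist of those $H\in\mathfrak L$ for which $\varphi(\mu)H$ lies in the closure of $\mathfrak L_\mu$ for every $\varphi\in C^\infty(I)$. If $K$ is either generator of $\mathfrak L$, then
$$\varphi\,\{K,H\}=\{\mu K,(\varphi/\mu)H\}.$$
By the Jacobi identity, $\mathfrak N$ is therefore an ideal of $\mathfrak L$.

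Equation (4) gives $\mu^{2m}x\cdot p\in\mathfrak L_\mu$. Bracketing it repeatedly into $\mu|p|$ gives $\mu^{1+2mj}|p|\in\mathfrak L_\mu$ for all $j\ge0$. Polynomials in $\mu^{2m}$ are dense in $C^\infty(I)$, so $|p|\in\mathfrak N$. It follows that $p_1=\{|p|,x_1|p|\}\in\mathfrak N$, and then
$$(\partial_1X)\cdot p=\{p_1,X\cdot p\}\in\mathfrak N$$
for every polynomial $X$. Every polynomial field has the form $\partial_1X$, and polynomials are dense in $C^\infty(\bar B)$. This proves (a).

(b) Fix an integer $k\ge2$ and a polynomial $X$ with rational coefficients. Consider the profiles for which some element of $\mathfrak L_\mu$ has distance less than $1/k$ from $X\cdot p$ in $C^k([1/k,k]\times\bar B\times S^{d-1})$. They form an open set, because a fixed bracket expression depends continuously on $g$. The universal profiles are the intersection of these countably many sets.

For density, approximate a given profile by a polynomial on a slightly larger ball. Perturb $(A,b)$ so that the spanning condition holds, and add $\Lambda|x|^{2m}$ with $m$ large and then $\Lambda$ small. Join the result to the given profile by a cutoff outside $\bar B$, and apply (a). ∎

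An explicit universal profile in the plane is
$$g=(x_1^2+x_2^2)^2+x_1x_2+x_1\quad\text{on }\bar B.$$
Among the quartics $|x|^4+\frac12x\cdot Ax+b\cdot x$, the only obstruction is mirror symmetry. If the spanning condition fails, $A$ has an eigenvector orthogonal to $b$, and reflection along it preserves $g$. Conversely, a reflection of $B$ that preserves $g$ preserves every element of $\mathfrak L_\mu$, so $g$ is not universal.

## IV. Shaping arbitrary front patterns

A *protocol* is a family $\Omega_s=\Phi_s(\Omega_0)$, $0\le s\le1$. Here $\bar\Omega_0\subset B$, and $\Phi_s$ is the flow of a smooth field $X(x,s)$ with compact support in $B$. By isotopy extension, every smooth deformation of a domain inside $B$ is a protocol.

A control on $[0,T]$ *realizes the protocol with accuracy $\eta$* if the following holds for all sufficiently small $\epsilon$. The solution with initial value $u^\epsilon[\Omega_0]$ exists on $[0,T]$, and
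$$\|u(\cdot,t)-u^\epsilon[\Omega^\epsilon_t]\|_\infty\le\eta\qquad(0\le t\le T)$$
for some domains $\Omega_t^\epsilon$ that are $\eta$-close to $\Omega_{t/T}$. Thus both the shape and the front profile are maintained throughout.

**Theorem 2.** *Let $g$ be universal and let $X$ be as above. There is a sequence of signals $a_0^k,a_1^k\in C_c^\infty(0,1)$, depending only on $B$, $g$ and $X$, with the following property. Take any system satisfying (H1)–(H3), any initial domain with $\bar\Omega_0\subset B$, and any $\eta>0$. For all sufficiently large $k$, and then all sufficiently small $\delta>0$, the control*
$$f(x,t)=\delta\big[a_0^k(\delta t)+a_1^k(\delta t)g(x)\big],\qquad0\le t\le1/\delta,\tag{5}$$
*realizes the protocol $\Phi_s(\Omega_0)$ with accuracy $\eta$. The required $k$ depends on the system only through positive upper and lower bounds for $|\mu|$.*

We use a classical approximation argument, compare [15,17,18]. Let $Z_1,\dots,Z_l$ be smooth vector fields on $\mathbb T^d\times S^{d-1}$ that depend smoothly on $\mu\in I$. A *word* is a time-dependent field on $0\le s\le1$ that equals some $\theta Z_i$ on each interval of a finite partition. The partition, the indices $i$ and the real numbers $\theta$ do not depend on $\mu$.

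**Lemma 1.** *Let $Z(s)$ be piecewise constant with values in the Lie algebra generated by the $Z_i$. Its flow is a $C^1$ limit of flows of words, uniformly in $s$ and $\mu$.*

*Proof.* Let $\mathcal C$ be the set of autonomous fields all of whose real multiples have this property. It contains the $Z_i$. Any finite concatenation of flows of fields in $\mathcal C$, run at arbitrary speeds, is again a limit of flows of words.

For $Z,Z'\in\mathcal C$, Taylor expansion gives
$$\begin{aligned}
e^{Z/k}e^{Z'/k}&=e^{(Z+Z')/k}+O(k^{-2}),\\
e^{-Z'/\sqrt k}e^{-Z/\sqrt k}e^{Z'/\sqrt k}e^{Z/\sqrt k}&=e^{[Z,Z']/k}+O(k^{-3/2}).
\end{aligned}$$
Run either cycle $k$ times, each in time $1/k$. By Gronwall's inequality the accumulated error is $O(k^{-1/2})$. The excursion within one cycle is also $O(k^{-1/2})$. The same estimates apply to the lifts of the fields to the tangent bundle, which gives convergence in $C^1$. So $\mathcal C$ is a Lie algebra, and concatenation finishes the proof. ∎

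*Proof of Theorem 2.* Let $\Psi_s$ be the flow of $Z_{X\cdot p}$. Its position component is $\Phi_s(x)$, whatever the initial direction. For $k\ge2$ put $I_k=[1/k,k]$ and $B_k=(1-1/k)\bar B$. Trajectories of $X$ starting in $B_k$ stay in a compact subset of $B$.

By universality, $X(x,s)\cdot p$ can be approximated in $C^3(I_k\times\bar B\times S^{d-1})$, uniformly in $s$, by a piecewise constant path in $\mathfrak L_\mu$. Apply Lemma 1 to this path. Then approximate the coefficients of the resulting word in $L^1$ by functions in $C_c^\infty(0,1)$. This gives signals $a_0^k,a_1^k$ for which the ray flow of
$$\mu\big[a_0^k(s)+a_1^k(s)g(x)\big]|p|\tag{6}$$
is within $1/k$ of $\Psi_s$ in $C^1(B_k\times S^{d-1})$, for all $s\in[0,1]$ and $\mu\in I_k$.

The map $\omega\mapsto-\omega$ conjugates this ray flow to the one with $-\mu$, and it commutes with $\Psi_s$. So the same estimate holds whenever $|\mu|\in I_k$. Neither the system nor $\Omega_0$ has been used so far.

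Now fix a system and $\Omega_0$. In the time $s=\delta t$, the control (5) has the Hamiltonian
$$\delta^{-1}c\big(\delta[a_0^k+a_1^kg]\big)|p|,$$
which converges smoothly to (6) as $\delta\to0$. For large $k$ and then small $\delta$, the maps $F_{s/\delta}$ are therefore as close as we wish to $\Phi_s$ in $C^1(\partial\Omega_0)$, uniformly in $s$. In particular they are embeddings, and $\hat\Omega_{s/\delta}$ is as close as we wish to $\Omega_s$. Proposition 1 applies, and $U_f=U+O(\delta)$ uniformly. ∎

A protocol preserves the topology of the pattern. If the error is measured in the mean, this places no restriction on the final picture.

**Corollary.** *Let $g$ be universal, let $\Omega_0$ be a nonempty domain with $\bar\Omega_0\subset B$, and let $E\subset B$ be measurable. For every $\eta>0$ there is a control (1) on some interval $[0,T]$, with $|f|\le\eta$, such that for all small $\epsilon$ the solution starting at $u^\epsilon[\Omega_0]$ satisfies*
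$$\|u(\cdot,T)-u_-\mathbf 1_E-u_+\mathbf 1_{\mathbb T^d\setminus E}\|_{L^1}\le\eta.$$

*Proof.* By the Lebesgue density and Vitali covering theorems, $B$ is covered up to small measure by finitely many disjoint closed balls in $B$, each lying in $E$ or in $B\setminus E$ up to a small fraction of its volume. For each of them choose a tiny ball in $\Omega_0$ or in $B\setminus\bar\Omega_0$, respectively, keeping these disjoint.

Since $d\ge2$, the tiny balls can be moved without collisions to the centers of their partners and then inflated to fill them. This motion extends to a flow with compact support in $B$, and $\Phi_1(\Omega_0)$ differs from $E$ by a set of small measure. Apply Theorem 2. ∎

## V. Shape control with a single input

Two inputs is the smallest number that works for all kinetics. Consider the Schlögl model with a controlled threshold,
$$n=1,\qquad D=1,\qquad R=(1-u^2)(u+f).\tag{7}$$
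It satisfies (H1)–(H3), with $U_h=-\tanh(z/\sqrt2)$ and $c(h)=\sqrt2\,h$.

**Proposition 2.** *For the model (7) and any smooth $g$, there are a protocol and an accuracy that cannot be realized by any control $f=a(t)g(x)$ with $a\in C_c^\infty(0,T)$ and $|f|\le h_0$, whatever $T$ is.*

*Proof.* If $g=0$ on $B$, rays in $B$ do not move, and the claim follows from Proposition 1. Otherwise choose $x_0\in B$ with $g(x_0)\ne0$. Near $x_0$ the rays of $\sqrt2\,a(t)g|p|$ are geodesics of the metric $g^{-2}|dx|^2$, all traversed at the same rate.

Let $\Omega_0$ be a small geodesic ball about $x_0$ of radius $2\varrho$. Then $\hat\Omega_t$ is a concentric geodesic ball as long as its radius stays in $[\varrho,3\varrho]$. Choose a protocol whose boundary stays between the radii $3\varrho/2$ and $5\varrho/2$, and whose final domain is not a geodesic ball about $x_0$.

Apply Proposition 1 until the radius first equals $\varrho$ or $3\varrho$, or until $T$ if it never does. At that time $\hat\Omega_t$ differs from the prescribed domain by a volume bounded below independently of the control. ∎

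The obstruction is that $c$ is linear. If $c$ is nonlinear, different amplitudes of one input give different velocity profiles, and these can replace the second actuator.

**Theorem 3.** *Suppose that $c$ is odd and that $c^{(2j+1)}(0)\ne0$ for all $j\ge0$. Let $g$ be universal and positive on $\bar B$. For every protocol and every $\eta>0$ there are $T>0$ and $a\in C_c^\infty(0,T)$, with $|a|\le\eta$, such that $f=a(t)g(x)$ realizes the protocol with accuracy $\eta$.*

Here the signal may depend on the function $c$. Positivity is easy to arrange, since adding a constant to $g$ does not change $\mathfrak L_\mu$.

*Proof.* Fix a small $\delta>0$, and let $\mathfrak M$ be the Lie algebra generated by the Hamiltonians $c(ag)|p|$ with $|a|\le\delta$. Its closure in $C^\infty(\bar B\times S^{d-1})$ is a Lie algebra. It contains all derivatives of the generators with respect to $a$ at $a=0$, hence all $g^{2j+1}|p|$.

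Odd polynomials are dense in the smooth functions on a compact subinterval of $(0,\infty)$. So the closure contains $|p|$ and $g|p|$. By universality at $\mu=1$, it contains every $X\cdot p$. As in the proof of Theorem 2, Lemma 1 gives a word in finitely many fields $Z_{c(a_ig)|p|}$ whose flow approximates $\Psi_s$ over a given compact subset of $B$.

Choose $T$ larger than all coefficients $|\theta|$ of this word, and refine its partition. An interval of length $\Delta s$ carrying $\theta Z_{c(a_ig)|p|}$ is assigned the real duration $T\Delta s$. Apply $a=\operatorname{sign}(\theta)a_i$ for the time $|\theta|\Delta s$, and $a=0$ for the remainder.

Since $c$ is odd, this reproduces the flow of the word at all partition times. The error in between tends to zero with the mesh. Smooth $a$ and apply Proposition 1. ∎

The theorem applies to the balanced Schlögl model with additive forcing,
$$\epsilon\,\partial_tu=\epsilon^2\Delta u+u-u^3+a(t)g(x).$$
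For this model $c(h)=3y/\sqrt2$, where $y$ is the small root of $y-y^3=h$. Lagrange inversion gives
$$c(h)=\frac3{\sqrt2}\sum_{j\ge0}\frac1{2j+1}\binom{3j}{j}h^{2j+1},$$
and no coefficient vanishes. The additively forced Schlögl model of [2] takes this form after an affine change of variables and a constant offset of the forcing.

## VI. Holding a pattern

The signals constructed above transport all fronts in a compact part of $B$ by nearly the same flow. If that flow contracts toward a surface, the surface becomes attracting without feedback. For one species, the comparison principle turns this into a statement for all time. Replacing $u$ by $-u$ if necessary, we assume $u_-<u_+$.

**Theorem 4.** *Let $n=1$ and let $g$ be universal. Let $\bar\Omega\subset B$, and let $r=r_\Omega$ be smooth on the collar $\{|r|\le3\rho\}\subset B$. For every $\eta>0$ there are a smooth $T$-periodic control (1) with $|f|\le\eta$ and a number $\beta>0$ such that the following holds for all small $\epsilon$.*

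*Add any continuous disturbance $\xi(x,t)$ with $|\xi|\le\beta$ to the right side of Eq. (2). Let the initial value be continuous, lie in $[u_--\beta,u_++\beta]$, and be within $\beta$ of $u_\pm$ where $\pm r\ge\rho$. Then*
$$|u(x,t)-u_\pm|\le\eta\qquad\text{whenever }\pm r(x)\ge\eta\text{ and }t\ge T.$$
*Under the assumptions of Theorem 3, a single input suffices.*

*Proof.* Assume $\eta<\rho$. Choose $X$ equal to $-Mr\nabla r$ on the collar, with $2\rho e^{-M}\le\eta/8$. Its flow takes $\{r<l\}$ to $\{r<le^{-Ms}\}$ for $|l|\le2\rho$.

Consider the four initial domains $\{r<l\}$ with $l=\pm2\rho,\pm\eta/2$. The proof of Theorem 2, or of Theorem 3, gives one arbitrarily weak control on $[0,T]$ for which all four motions are regular and stay within $\eta/16$ of the prescribed ones. The control vanishes near $0$ and $T$, and we extend it periodically.

To bound $u$ from below, use the biased kinetics $R(u,f)-\zeta$. For small $\zeta$ their fronts are increasing, since the derivative of a stable front is the principal eigenfunction. Their limits $u_\pm(f,\zeta)$ decrease strictly with $\zeta$, since $R_u(u_\pm,0)<0$. Let $\zeta(t)$ decrease linearly from $2\zeta_0$ to $\zeta_0$ on $[0,T]$. Take $\zeta_0>0$ so small that the motions stay regular and change by less than $\eta/32$.

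For $l=2\rho$ and $l=\eta/2$, let $\underline u^l$ be the leading-order approximate solution of Appendix A for the biased kinetics, starting from $\{r<l\}$. It lies between $u_-(f,\zeta)$ and $u_+(f,\zeta)$ and tends to these values away from its front. It satisfies
$$\epsilon\,\partial_t\underline u^l-\epsilon^2D\Delta\underline u^l-R(\underline u^l,f)=-\zeta+O(\epsilon).$$
So it is a subsolution of the disturbed equation if $\beta\le\zeta_0/2$ and $\epsilon$ is small.

For small $\epsilon$, a function $w$ lies above $\underline u^l(\cdot,0)$ if
$$w\ge u_-(0,\tfrac32\zeta_0)\ \text{ everywhere},\qquad w\ge u_+(0,\tfrac32\zeta_0)\ \text{ where }r\ge l/2.\tag{8}$$
If $\beta$ is small, the initial value satisfies (8) with $l=2\rho$. At time $T$, both subsolutions have bias $\zeta_0$ and fronts inside $\{r<\eta/4\}$. Both therefore satisfy (8) with $l=\eta/2$. Comparison and induction give
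$$u(\cdot,jT+t)\ge\underline u^{\eta/2}(\cdot,t)\qquad(j\ge1,\ 0\le t\le T).$$

The front of $\underline u^{\eta/2}$ stays in $\{r<3\eta/4\}$. Since $f$ and $\zeta_0$ are small, for $t\ge T$ we get $u\ge u_--\eta$ everywhere and $u\ge u_+-\eta$ where $r\ge\eta$. The upper bounds follow in the same way with negative $\zeta$ and $l$. The two bounds also give global existence. ∎

## VII. Conclusions

Shaping a thin, stable front near its standing point requires neither an addressable medium nor measurements of the wave. Two fixed actuators acting on one parameter suffice in every dimension $d\ge2$. The waveform of the signals can be chosen knowing only bounds on the mobility. The remaining properties of the system determine how slowly the signals must be played and how large the medium must be.

The results are qualitative. We give no bounds on the duration or on $\epsilon$, and nested commutators are likely to be inefficient. Excitation pulses that cannot be stopped are not covered, because the construction reverses the front. For several species we prove tracking on finite time intervals, starting from the front profile. Stability for all time is proved only for one species.

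The quartic examples raise a further question: is every real-analytic profile without a local Euclidean symmetry universal?

## Appendix A: Derivation of an approximate solution

We work under the assumptions of Proposition 1, and write $r_0=r_{\Omega_0}$ and $\Gamma_t=\partial\hat\Omega_t$.

*The phase.* Extend $F_t$ to a collar $\{|r_0|\le\rho_0\}$ by starting rays with $p=\nabla r_0$. Homogeneous Hamiltonian flows preserve $p\cdot dx$, so $p(t)\cdot dF_t=dr_0$. Together with regularity, this shows that $dF_t$ is invertible along $\Gamma_0$. For small $\rho_0$, all $F_t$ therefore embed the collar.

On the tube swept out by the collar, put $\psi_0=r_0\circ F_t^{-1}$. It has gradient $p(t)\ne0$ and is constant along rays. With $\ell=|\nabla\psi_0|$ and $\nu=\nabla\psi_0/\ell$, we get $\partial_t\psi_0=-c(f)\ell$.

*The expansion.* Inserting $u=\mathcal U(z,x,t)$, $z=\psi/\epsilon$, into Eq. (2) leads to
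$$\begin{aligned}
&|\nabla\psi|^2D\,\mathcal U_{zz}-\psi_t\,\mathcal U_z+R(\mathcal U,f)\\
&\qquad=\epsilon\,\mathcal U_t-\epsilon D(2\nabla\psi\cdot\nabla_x+\Delta\psi)\mathcal U_z-\epsilon^2D\Delta_x\mathcal U.
\end{aligned}\tag{A1}$$
We treat $z$ as an independent variable and solve by formal series $\psi=\sum\epsilon^j\psi_j$ and $\mathcal U=\sum\epsilon^j\mathcal U_j$. Each $\mathcal U_j$ is required to converge exponentially, with all derivatives, as $z\to\pm\infty$.

Order zero is solved by $\mathcal U_0=U_f(z/\ell)$. In the variable $z/\ell$, order $j\ge1$ reads
$$L_f\,\mathcal U_j+\ell^{-1}\big[2(\nu\cdot\nabla\psi_j)DU_f''-(\partial_t\psi_j)U_f'\big]=E_j,\tag{A2}$$
where $E_j$ is determined by lower orders and converges exponentially in the same sense.

From $L_h(zU_h')=2DU_h''+c(h)U_h'$ we obtain Kuramoto's identity $\langle W_h,DU_h''\rangle=-c(h)/2$ [19]. The solvability condition for Eq. (A2) is thus
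$$\big(\partial_t+c(f)\,\nu\cdot\nabla\big)\psi_j=-\ell\,\langle W_f,E_j\rangle.$$
Integration along rays determines $\psi_j$ from its initial value.

The limits of $\mathcal U_j$ are found by inverting $R_u(u_\pm(f),f)$. After subtracting a smooth interpolation of these limits, the Fredholm alternative in an exponentially weighted space gives $\mathcal U_j$. We normalize it by $\langle W_f,\mathcal U_j\rangle=0$. The limits agree with the coefficients of the unique formal solutions
$$u_\pm^{\rm out}=u_\pm(f)+O(\epsilon)$$
of Eq. (2) that do not depend on $z$. These are defined on the whole torus.

*The initial layer.* Near $t=0$ we have $f=0$, $\psi_0=r_0$ and $\mathcal U_0=U$, and the higher $\mathcal U_j$ decay in $z$. To match the initial value, add $J=\sum_{j\ge1}\epsilon^jJ_j(z,x,\tau)$ with $\tau=t/\epsilon$. Taylor expansion of the coefficients in $t=\epsilon\tau$ gives
$$\partial_\tau J_j=LJ_j+G_j.$$
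Every term of $G_j$ involves only lower orders, and contains some $J_i$ or one of its derivatives as a factor. Its other factors grow at most polynomially in $\tau$. By induction, $G_j$ decays exponentially in $|z|+\tau$.

Set $\psi_1(\cdot,0)=0$. The initial condition becomes
$$(\mathcal U+J)|_{t=0}=U\big(z-\epsilon\psi_2(x,0)-\epsilon^2\psi_3(x,0)-\dots\big).$$
At order $j$, it says that $J_j|_{\tau=0}$ equals $-\psi_{j+1}(x,0)U'$ plus a known, exponentially localized function. Choose $\psi_{j+1}(x,0)$ so that
$$\Big\langle W,\;J_j|_{\tau=0}+\int_0^\infty G_j\,d\tau\Big\rangle=0.$$
Then the $U'$ component of $J_j$ decays exponentially in $\tau$. So does the complementary component, by the spectral gap of $L$, which persists under small exponential weights in $z$. The same holds for all derivatives. This closes the induction.

*Gluing.* Truncate all series and set
$$u^A=\chi(\psi_0)\big(\mathcal U+\chi_0(t)J\big)+\big(1-\chi(\psi_0)\big)u_\pm^{\rm out},$$
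with the minus sign inside $\hat\Omega_t$. The cutoffs take values in $[0,1]$ and equal one near zero. The support of $\chi$ lies in $(-\rho_0,\rho_0)$, and that of $\chi_0$ lies in the initial time interval where $f=0$. They cause only exponentially small errors.

Put $N=d+4$. If the order of truncation is high enough, the residual in Eq. (2) and the initial error are both $O(\epsilon^N)$ in the supremum norm. Remove the initial error by adding the solution of $\epsilon v_t=\epsilon^2D\Delta v$ with that initial value. This correction stays $O(\epsilon^N)$, so the residual does too.

Near $\Gamma_t$ we now have
$$u^A=U_f(r/\epsilon)+O(\epsilon),\qquad r=(\psi_0+\epsilon\psi_1)/\ell.\tag{A3}$$
Away from $\Gamma_t$ we have $u^A=u_\pm(f)+O(\epsilon)$.

Keeping only $\psi_0$, $\mathcal U_0$ and $u_\pm(f)$ gives the leading-order approximation used in Sec. VI. Its residual is $O(\epsilon)$ by Eq. (A1). This conclusion allows several parameters in place of $f$, and they need not vanish near $t=0$.

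## Appendix B: From the approximate to the exact solution

*The planar estimate.* Let $\operatorname{Re}\lambda\ge0$, $q\ge0$ and $M=|\lambda|+q>0$. Write $v=\phi U_h'+w$ with $\langle W_h,w\rangle=0$. If $h_0$ is small and $|h|\le h_0$, then $(\lambda+qD-L_h)v=F$ implies
$$M\|v\|+\|w\|_{H^2}\le C\|F\|.\tag{B1}$$
Unmarked norms are $L^2$ norms.

For large $M$ this follows by Fourier transformation in $z$, treating the lower-order terms as a perturbation. For $M$ in a compact subset of $(0,\infty)$, it follows from (H2) and continuity in $h$. For small $M$, projection onto the two components gives
$$\|w\|_{H^2}\le C(\|F\|+q|\phi|),\qquad|\lambda+\alpha_hq|\,|\phi|\le C(\|F\|+q\|w\|),$$
where $\alpha_h=\langle W_h,DU_h'\rangle\ge\alpha/2$. Since $|\lambda+\alpha_hq|\ge M/C$, the resulting term $q^2|\phi|$ can be absorbed. This proves (B1).

For $0<\sigma\le1$ and $Y\in\mathbb R^{d-1}$, put
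$$P_h=\partial_\tau+\sigma-L_h-D\Delta_Y.$$
The Fourier–Laplace transform and Plancherel's theorem turn (B1) into
$$[v]:=\sigma\|v\|+\|v_\tau\|+\|\nabla_Y^2v\|+\|w\|_{H^2}\le C\|P_hv\|\tag{B2}$$
for $v$ vanishing at $\tau=0$. The norms now include integration in time, and $H^2$ refers to $(z,Y)$. By causality, the same constant works on every finite time interval. Interpolation also gives
$$\sigma\|v\|_{H^2}+\sigma\|\phi\|_{H^2}\le C[v].$$

*The curved estimate.* Let
$$\mathcal P=\epsilon\partial_t-\epsilon^2D\Delta-R_u(u^A,f).$$
We claim that, for $v(\cdot,0)=0$ and any $T'\le T$,
$$\epsilon\|v\|\le C\|\mathcal Pv\|\quad\text{in }L^2(\mathbb T^d\times(0,T')).\tag{B3}$$
Put $\sigma=\epsilon\gamma\le1$ with $\gamma$ large, and $\|v\|_1=\|v\|+\epsilon\|\nabla v\|$. We first prove
$$\sigma\|v\|_1\le C\|(\mathcal P+\sigma)v\|\tag{B4}$$
for $v$ supported in a space-time patch of small size $\rho$ about a point $(x_0,t_0)$. The constant will not depend on $\gamma$ or $\epsilon$.

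If $x_0\notin\Gamma_{t_0}$, freeze the coefficient at $R_u(u_\pm(h),h)$ with $h=f(x_0,t_0)$. The inverse of the symbol $\lambda+qD-R_u$ is $O((1+M)^{-1})$. The freezing error is $O(\rho+\epsilon)\|v\|$ and can be absorbed.

If $x_0\in\Gamma_{t_0}$, choose coordinates $y$ on $\Gamma_{t_0}$ that are orthonormal at $x_0$. Transport them along rays, and extend them constantly along the normals of $\Gamma_t$. Let $\bar f(y,t)$ be the value of $f$ on $\Gamma_t$. Put $(z,Y,\tau)=(r,y,t)/\epsilon$, with $r$ from Eq. (A3).

On $\Gamma_t$, and for $\epsilon=0$, we have
$$|\nabla r|=1,\quad r_t=-c(\bar f),\quad\nabla r\cdot\nabla y_i=0,\quad\partial_ty_i=0,\quad f=\bar f.$$
In the patch these relations therefore hold up to $O(\epsilon(1+|z|))$. Also $\nabla y_i\cdot\nabla y_j=\delta_{ij}+O(\rho)$. By the chain rule and Eq. (A3), $\mathcal P+\sigma=P_{\bar f}+\mathcal E$, where
$$|\mathcal Ev|\le C\rho|\nabla_Y^2v|+C\epsilon(1+|z|)\sum_{j\le2}|\nabla_{z,Y}^jv|.$$

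Let $h=f(x_0,t_0)$, and extend $v$ by zero outside the patch. Decompose $v=\phi U_{\bar f}'+w$ with $\langle W_h,w\rangle=0$, and put $\tilde v=\phi U_h'+w$. Since $L_{\bar f}U_{\bar f}'=L_hU_h'=0$,
$$\begin{aligned}
(\mathcal P+\sigma)v-P_h\tilde v={}&(\partial_\tau+\sigma-D\Delta_Y)\big[\phi\,(U_{\bar f}'-U_h')\big]\\
&-(L_{\bar f}-L_h)w+\mathcal Ev.
\end{aligned}$$
Here $\bar f-h=O(\rho)$, and the derivatives of $\bar f$ in $(Y,\tau)$ are $O(\epsilon)$. On the term $\phi U_{\bar f}'$, exponential decay absorbs the factor $1+|z|$ in $\mathcal E$. On the term $w$, we use $\epsilon(1+|z|)\le C\rho$ in the patch. The norm of the right side is thus at most
$$C\rho[\tilde v]+C\epsilon\|\phi\|_{H^2}\le C(\rho+\gamma^{-1})[\tilde v].$$
For small $\rho$ and large $\gamma$, Eq. (B2) absorbs this error, and (B4) follows.

Cover $\mathbb T^d\times[0,T]$ by finitely many such patches, and take a partition of unity independent of $\epsilon$ and $\gamma$. Its commutators with $\mathcal P$ are bounded by $C\epsilon\|v\|_1$. Summation gives
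$$\epsilon\gamma\|v\|_1\le C\|(\mathcal P+\epsilon\gamma)v\|+C\epsilon\|v\|_1.$$
Fix $\gamma$ large enough to absorb the last term, and apply the result to $e^{-\gamma t}v$. This proves (B3).

*The nonlinear error.* The difference $v=u-u^A$ vanishes initially and satisfies
$$\mathcal Pv=O(\epsilon^N)+O(|v|^2).$$
Let $[0,T']$ be the largest subinterval of $[0,T]$ on which $\|v\|_\infty\le\epsilon^2$. By Eq. (B3),
$$\|v\|\le C\epsilon^{N-1}+C\epsilon\|v\|,$$
so $\|v\|\le C\epsilon^{N-1}$.

In the variables $(x,t)/\epsilon$, the function $v$ solves a parabolic system with constant diagonal principal part, bounded coefficients and a source of size $O(\epsilon^N)$. The local $L^2$–$L^\infty$ estimate gives
$$\|v\|_\infty\le C\big(\epsilon^{-(d+1)/2}\|v\|+\epsilon^N\big)=O(\epsilon^{(d+5)/2})=o(\epsilon^2).$$
Hence $T'=T$ for small $\epsilon$.

Finally, let $\Omega_t^\epsilon$ be obtained from $\hat\Omega_t$ by moving its boundary to $\{r=0\}$. It is $O(\epsilon)$-close to $\hat\Omega_t$, and near its boundary
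$$r=r_{\Omega^\epsilon_t}\big(1+O(\epsilon+|r|)\big).$$
Since $U_f'$ decays exponentially, replacing $r$ by $r_{\Omega_t^\epsilon}$ in Eq. (A3) changes the result by $O(\epsilon)$. This proves Proposition 1. ∎
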